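\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Ac{\mathcal{A}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Pc{\mathcal{P}}
\def\Sc{\mathcal{S}}
\def\Bf{\mathfrak{B}}
\def\Om{\Omega}
\def\om{\omega}
\def\1{\mathbf{1}}
\def\Ut{\widetilde U}
\def\ub{\bar u}
\def\NA{\mathrm{NA}_2(\mathcal{P})}
\DeclareMathOperator{\inte}{int}

\title{A short proof of the exponential utility duality with proportional transaction costs under model uncertainty}
\author{Claude}
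\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Tan and Yu proved a duality formula, and the existence of an optimal semi-static strategy, for exponential utility in a discrete time market with proportional transaction costs and nondominated priors. Their setting is that of Bouchard and Nutz, with efficient friction, no arbitrage of the second kind, a Borel endowment, and finitely many Borel options subject to a no-arbitrage condition. We give a short proof of the whole theorem. The dual problem is recorded in a backward recursion of finite-dimensional convex sets. Their points yield consistent price systems, and separating hyperplanes yield the optimal trades. Beyond basic measure theory and convex analysis, we use only textbook facts on analytic sets. The uniform bound on transaction costs in the original statement is not needed.

\medskip
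\noindent\emph{MSC.} Primary: 60G42, 49N15; secondary: 49L20, 91B16.
\end{abstract}

\section{Introduction}

Convex duality expresses the value of an investment problem in terms of pricing rules. For exponential utility in a frictionless market with a single prior, the dual problem is to minimize, over martingale measures, the price of the endowment plus a relative entropy penalty; see \cite{Six}. Under proportional transaction costs, martingale measures give way to consistent price systems, that is, martingales that stay within the bid--ask spreads; see \cite{KS}.

When the prior is replaced by a nondominated family, there is no reference measure on which to base the usual functional analysis. Bouchard and Nutz \cite{BN15} showed how to proceed one period at a time by measurable selection. With transaction costs, fundamental theorems were then proved in \cite{BZ,BN16} and superhedging dualities in \cite{BDT,BB}. Optimal investment strategies were constructed by Nutz \cite{Nutz} and, with frictions, by Neufeld and \v{S}iki\'c \cite{NS}. For frictionless markets, Bartl \cite{Bartl} proved the exponential utility duality, and \cite{BCK} treats other utilities by means of medial limits.

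The subject of this paper is the main theorem of Deng, Tan and Yu \cite[Theorem 1]{DTY}, which combines exponential utility, transaction costs, model uncertainty and static options. Theirs is the only proof that we know of. Following \cite{BDT}, it randomizes the price within the spread and transfers the primal problem, the dual problem and the no-arbitrage condition to an enlarged space. A minimax step then gives access to the one-period duality of \cite{Bartl}. The periods are joined by a chain rule for the robust entropy, and the integrability needed for this comes from a separate multi-period duality for dominated markets. Finally, the options are added one at a time, using a superhedging duality and a second minimax step.

Our objective is to prove the same theorem, under the same no-arbitrage conditions, without any of these steps. We multiply a consistent price system by its density and do not normalize the total mass. The dual objective becomes the expectation, under a prior, of a convex function of the terminal value of a martingale. We append this objective and the option prices to the martingale as extra coordinates. The attainable vectors at time $t$ form a convex set $D_t$, which is computed by averaging $D_{t+1}$ and then imposing the time $t$ spread. This has three advantages. First, $D_t$ contains the origin at every node, even where there is a local arbitrage, so the recursion is defined everywhere. Second, one more coordinate takes care of the integrability of the price systems that we construct. Third, the sets $D_t$ describe utility maximization and superhedging at once, so that a single hyperplane handles all the options. The proof uses three separations in finite dimensions, and it cites no fundamental theorem, duality theorem or minimax theorem.

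Several ingredients have a history. Computing convex sets backward and then selecting a martingale forward is Rokhlin's method for the martingale selection problem \cite{Rokhlin}. Robust versions were used for arbitrage and superhedging in \cite{BZ,BuS,BB}. Our averages are Aumann integrals \cite{Aumann}, and Lemma \ref{lem:average} is the classical interchange of integral and infimum; see \cite{DE} for conditional expectations of random sets. Roux and Xu \cite{RX} use a dual backward recursion involving entropy to compute exponential indifference prices under transaction costs with a single prior. Lemma \ref{lem:na} adapts the separation argument of \cite[Proposition 3.1]{BN16}, and the strategy is assembled from one-period optimizers as in \cite{Nutz}. Our contribution is the choice of the sets $D_t$ and the resulting direct proof.

Section \ref{sec:model} describes the market, Section \ref{sec:result} states the theorem, and Section \ref{sec:proof} proves it.

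\paragraph{Notation.}
For a Polish space $E$, let $\Bf(E)$ be the Polish space of Borel probability measures on $E$, each extended to the universally measurable sets. Expectations follow the convention $\infty-\infty=-\infty$. We identify a set-valued map with its graph $A\subseteq E\times E'$ and write $A(x)$ for its sections. The last basis vector of $\R^d$ is $\1_d$. We use the following facts from \cite[Chapter 7]{BS}, in which $E$ and $E'$ are nonempty Polish spaces.
\begin{itemize}
\item[(F1)] Borel sets are analytic, and analytic sets are universally measurable. Analytic sets are stable under countable intersections and under Borel images and preimages. Compositions of universally measurable maps are universally measurable, and the Fubini--Tonelli theorem holds for universally measurable kernels and integrands.
\item[(F2)] If $f\ge0$ is Borel on $E\times E'$, then $(x,p)\mapsto\E^p[f(x,\cdot)]$ is Borel on $E\times\Bf(E')$. If $A\subseteq E\times E'$ is analytic, then so is $\{(x,p):p(A(x))=1\}$ (Propositions 7.29 and 7.48).
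\item[(F3)] If $A\subseteq E\times E'$ is analytic, there is a universally measurable $\phi:E\to E'$ with $\phi(x)\in A(x)$ whenever $A(x)\ne\emptyset$ (the Jankov--von Neumann theorem, Proposition 7.49).
\end{itemize}

\section{Market model and problem formulation}\label{sec:model}

We recall the setting of \cite{BN16,DTY}.

\subsection{Market model and preliminaries}

\paragraph{The priors.}
Fix a horizon $T\ge1$ and a Polish space $\Om_1$. Let $\Om_t:=\Om_1^t$, with $\Om_0$ a singleton, and let $\Fc_t$ be the universal $\sigma$-field of $\Om_t$. Sets and functions on $\Om_t$ are also viewed on $\Om:=\Om_T$. Adapted processes and martingales refer to $(\Fc_t)_{t\le T}$. For $t<T$ and $\om\in\Om_t$ we are given a nonempty convex set $\Pc_t(\om)\subseteq\Bf(\Om_1)$, and the graph of $\Pc_t$ is assumed to be analytic. The family of priors is
\[
\Pc:=\{\P_0\otimes\cdots\otimes\P_{T-1}:\ \P_t\text{ is a universally measurable selector of }\Pc_t\}.
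\]
A set is polar if it is contained in a universally measurable set that is null for every $\P\in\Pc$. A property holds quasi-surely (q.s.) if it holds off a polar set.

\paragraph{The solvency cones.}
Let $d\ge2$. For $t\le T$ and $\om\in\Om_t$, the solvent positions form a closed convex cone $K_t(\om)$ with $\R^d_+\subseteq K_t(\om)\subseteq\R^d$. We assume that $\{\om:K_t(\om)\cap O\ne\emptyset\}$ is Borel for every open $O$. The dual cone is $K_t^*:=\{z:x\cdot z\ge0\text{ for all }x\in K_t\}\subseteq\R^d_+$.

\begin{Assumption}\label{ass}
For all $t\le T$ and $\om\in\Om_t$, we have $\inte K_t^*(\om)\neq\emptyset$ and $K_t^*(\om)\cap\partial\R^d_+=\{0\}$.
\end{Assumption}

The convex cone $C_t:=\{0\}\cup\inte K_t^*$ is dense in $K_t^*$. Hence
\begin{equation}\label{eq:bipolar}
x\in K_t\quad\Longleftrightarrow\quad x\cdot z\ge0\ \text{ for all }z\in C_t .
\end{equation}
Both $K_t$ and $C_t$ have Borel graphs. Indeed, $\delta(\om,x):=\operatorname{dist}(x,K_t(\om))$ is Borel in $\om$ and continuous in $x$. Moreover, $z\in\inte K_t^*(\om)$ means that $x\cdot z\ge\varepsilon|x|$ on $K_t(\om)$ for some $\varepsilon>0$. This is equivalent to the existence of an integer $n\ge1$ such that $x\cdot z+n\delta(\om,x)\ge|x|/n$ for all rational $x$.

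The liquidation value of $x\in\R^d$ at time $T$ is
\[
L(x):=\inf\{x\cdot z:\ z\in C_T,\ z^d=1\}.
\]
It is finite, because at each $\om$ the coordinate $z^d$ is bounded away from zero on the unit vectors of $K_T^*(\om)$. By \eqref{eq:bipolar}, $x-r\1_d\in K_T$ if and only if $r\le L(x)$. In particular, $L$ is Borel in $(\om,x)$.

\subsection{The utility maximization problem}

Let $\Ac$ be the set of adapted processes $\eta=(\eta_t)_{t\le T}$ with $\eta_t\in-K_t$ q.s.\ for all $t$. The investor receives an endowment $\xi:\Om\to\R^d$. There are also $e\ge0$ options $\zeta_i:\Om\to\R^d$, traded only at time $0$, with bid and ask prices $-c_i$ and $c_i$, where $c_i\ge0$. A pair $(\ell,\eta)\in\R^e\times\Ac$ leads to the terminal position
\[
\xi+\zeta(\ell)+\sum_{t=0}^T\eta_t,\qquad\text{where}\quad\zeta(\ell):=\sum_{i=1}^e\big(\ell_i\zeta_i-|\ell_i|c_i\1_d\big).
\]
We write $(\ell,\eta)\in\Ac_e$ if the first $d-1$ coordinates of this position vanish, and we denote the last one by $X^{\ell,\eta}$. For $\gamma>0$ and $U(x):=-\exp(-\gamma x)$, the problem is
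\begin{equation}\label{eq:primal}
V(\xi,\gamma):=\sup_{(\ell,\eta)\in\Ac_e}\ \inf_{\P\in\Pc}\E^\P\big[U(X^{\ell,\eta})\big].
\end{equation}
For Borel payoffs, any $\ell$ and any admissible trades $\eta_0,\dots,\eta_{T-1}$ can be completed to an element of $\Ac_e$ by liquidating:
\begin{equation}\label{eq:liquidate}
G:=\xi+\zeta(\ell)+\sum_{t<T}\eta_t,\qquad \eta_T:=L(G)\1_d-G\in-K_T,\qquad X^{\ell,\eta}=L(G).
\end{equation}

\subsection{The robust no-arbitrage condition}

The following quasi-sure form of R\'asonyi's no arbitrage of the second kind \cite{Rasonyi} is due to \cite{BN16}.

\begin{Definition}
(i) The condition $\NA$ holds if, for every $t<T$, each $\Fc_t$-measurable random vector that lies in $K_{t+1}$ q.s.\ also lies in $K_t$ q.s.

(ii) The set $\Sc_0$ of normalized strictly consistent price systems consists of the pairs $(\Q,Z)$ such that $\Q\in\Bf(\Om)$, $\Q\ll\P$ for some $\P\in\Pc$, and $Z$ is a $\Q$-martingale with $Z^d\equiv1$ and $Z_t\in\inte K_t^*$ $\Q$-a.s.\ for all $t\le T$.
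\end{Definition}

\section{Exponential utility maximization: the duality result}\label{sec:result}

The relative entropy is $\Ec(\Q,\P):=\E^\P[\frac{d\Q}{d\P}\log\frac{d\Q}{d\P}]$ if $\Q\ll\P$, and $+\infty$ otherwise. Put $\Ec(\Q,\Pc):=\inf_{\P\in\Pc}\Ec(\Q,\P)$ and
\[
\Sc_e^*:=\Big\{(\Q,Z)\in\Sc_0:\ \E^\Q[(\xi\cdot Z_T)^-]+\Ec(\Q,\Pc)<\infty,\ \ \E^\Q[\zeta_i\cdot Z_T]\in[-c_i,c_i]\text{ for }i\le e\Big\}.
\]

\begin{Theorem}[Deng, Tan and Yu]\label{thm}
Suppose that Assumption \ref{ass} and $\NA$ hold and that $\xi,\zeta_1,\dots,\zeta_e$ are Borel. If $e\ge1$, suppose also that, for all $(\ell,\eta)\in\R^e\times\Ac$,
\begin{equation}\label{eq:naoptions}
\zeta(\ell)+\sum_{t=0}^T\eta_t\in K_T\ \text{ q.s.}\quad\Longrightarrow\quad\ell=0 .
\end{equation}
Then
\begin{equation}\label{eq:duality}
V(\xi,\gamma)=-\exp\Big(-\inf_{(\Q,Z)\in\Sc_e^*}\big\{\E^\Q[\gamma\,\xi\cdot Z_T]+\Ec(\Q,\Pc)\big\}\Big),
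\end{equation}
and the supremum in \eqref{eq:primal} is attained.
\end{Theorem}

\begin{Remark}
As in \cite{DTY}, the payoffs need not be bounded or integrable, and the value may be $-\infty$. The statement in \cite{DTY} has two further hypotheses, which we do not use: a uniform bound on the relative bid--ask spreads (Assumption 2 there), and $c_i>0$. For superhedging, the first of these was removed in \cite{BB}.
\end{Remark}

\section{Proof of the main result}\label{sec:proof}

The hypotheses of Theorem \ref{thm} are in force throughout. Let $v\in[-\infty,0]$ be the right-hand side of \eqref{eq:duality}, with $\inf\emptyset=+\infty$. The conjugate of $U$ is the convex function $\Ut(s):=\frac s\gamma\log\frac s\gamma-\frac s\gamma$ on $[0,\infty)$, with $\Ut(0)=0$. We need two elementary identities, valid for $x\in\R$, $s>0$ and $\Q\ll\P$:
\begin{equation}\label{eq:conj}
U(x)=\inf_{r>0}\{rx+\Ut(r)\},\qquad
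\E^\P\Big[\Ut\Big(s\frac{d\Q}{d\P}\Big)\Big]=\frac s\gamma\,\Ec(\Q,\P)+\Ut(s).
\end{equation}
Allowing $r=0$ does not change the infimum.

\subsection{Reformulation of the dual problem}

Write the points of $\R^N:=\R^d\times\R^e\times\R\times\R$ as $w=(z,m,a,b)$. Here $z$ stands for a price vector multiplied by a density, $m$ for the corresponding option prices, and $a$ for an upper bound on the dual objective. The coordinate $b$ only serves to ensure integrability. Let $D_T(\om)$ be the set of $w$ such that
\begin{equation}\label{eq:DT}
\begin{gathered}
z\in C_T(\om),\qquad m_i=\zeta_i(\om)\cdot z\ \ (i\le e),\qquad a\ge\xi(\om)\cdot z+\Ut(z^d),\\
b\ge|z|+|m|+|a|+|\xi(\om)\cdot z| .
\end{gathered}
\end{equation}
For $t=T-1,\dots,0$ and $\om\in\Om_t$, define
\begin{align*}
B_t(\om)&:=\big\{\E^p[Y]:\ p\in\Pc_t(\om),\ Y\in L^1(p;\R^N),\ Y\in D_{t+1}(\om,\cdot)\ p\text{-a.s.}\big\},\\
D_t(\om)&:=\big\{(z,m,a,b)\in B_t(\om):\ z\in C_t(\om)\big\}.
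\end{align*}
No closures are taken. By induction, all these sets contain $0$, and their points satisfy $z\in\R^d_+$ and $b\ge0$.

\begin{Lemma}\label{lem:sets}
{\rm(i)} The maps $B_t$ and $D_t$ have convex values and analytic graphs.

{\rm(ii)} For every $w_0\in D_0$ there are $\P\in\Pc$ and a $\P$-martingale $(w_t)_{t\le T}$ starting at $w_0$ such that $w_t(\om)\in D_t(\om)$ for all $t$ and $\om$.
\end{Lemma}

\begin{proof}
(i) The map $D_T$ has convex values and a Borel graph. Assume the claim for $D_{t+1}$. It suffices to prove it for $B_t$.

Let $(p_1,Y_1)$ and $(p_2,Y_2)$ be as in the definition of $B_t(\om)$, and let $\kappa_1,\kappa_2>0$ have sum $1$. Put $p:=\kappa_1p_1+\kappa_2p_2\in\Pc_t(\om)$ and $g_j:=\kappa_j\,dp_j/dp$. Then $p$-a.s.\ we have $g_1+g_2=1$, and $Y_j\in D_{t+1}(\om,\cdot)$ on $\{g_j>0\}$. So $Y:=g_1Y_1+g_2Y_2$ lies in $D_{t+1}(\om,\cdot)$ $p$-a.s., and $\E^p[Y]=\kappa_1\E^{p_1}[Y_1]+\kappa_2\E^{p_2}[Y_2]$. Thus $B_t(\om)$ is convex.

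For the graph, we parametrize the functions $Y$ by a Polish space. Fix a countable algebra generating the Borel sets of $\Om_1$, and let $(f_k)_{k\in\N}$ enumerate its simple functions with rational values in $\R^N$. They are dense in $L^1(p;\R^N)$ for every $p$. For $\alpha\in\N^\N$ and $\om'\in\Om_1$, let $F(\alpha,\om'):=\lim_nf_{\alpha_n}(\om')$ if this limit exists in $\R^N$, and $F(\alpha,\om'):=0$ otherwise. Then $F$ is Borel, and every $Y\in L^1(p;\R^N)$ equals some $F(\alpha,\cdot)$ $p$-a.s. Let $R_t$ be the set of $(\om,w,p,\alpha)$ such that
\[
p\in\Pc_t(\om),\qquad F(\alpha,\cdot)\in D_{t+1}(\om,\cdot)\ \ p\text{-a.s.},\qquad\E^p|F(\alpha,\cdot)|<\infty,\qquad\E^p[F(\alpha,\cdot)]=w .
\]
By (F1) and (F2), $R_t$ is analytic. So is its projection on $(\om,w)$, which is the graph of $B_t$.

(ii) Suppose that an $\Fc_t$-measurable selector $w_t$ of $D_t$ has been constructed. Apply (F3) to $R_t$ and compose with $\om\mapsto(\om,w_t(\om))$. This gives $\Fc_t$-measurable maps $\P_t$ and $\alpha^t$ with $(\om,w_t(\om),\P_t(\om),\alpha^t(\om))\in R_t$ for all $\om$. Let $w_{t+1}(\om,\om'):=F(\alpha^t(\om),\om')$ if this point belongs to $D_{t+1}(\om,\om')$, and $w_{t+1}(\om,\om'):=0$ otherwise. Then $w_{t+1}$ is an $\Fc_{t+1}$-measurable selector of $D_{t+1}$, and
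\[
\E^{\P_t(\om)}[w_{t+1}(\om,\cdot)]=w_t(\om)\qquad\text{for all }\om\in\Om_t .
\]
Let $\P:=\P_0\otimes\cdots\otimes\P_{T-1}\in\Pc$ and write $w_t=(z_t,m_t,a_t,b_t)$. Tonelli's theorem gives $\E^\P[b_T]=b_0$. As $|w_T|\le2b_T$, the vector $w_T$ is integrable, and Fubini's theorem gives $w_t=\E^\P[w_T\mid\Fc_t]$.
\end{proof}

\begin{Lemma}\label{lem:dual}
If $(z,m,a,b)\in D_0$ and $|m_i|\le c_iz^d$ for all $i\le e$, then $a\ge v$.
\end{Lemma}

\begin{proof}
Take $\P$ and the martingale $(z_t,m_t,a_t,b_t)$ from Lemma \ref{lem:sets}, and put $s:=z^d$. Since $z_t\in C_t$, we have $z_t=0$ on $\{z_t^d=0\}$. If $s=0$, then $z_T=0$ a.s., so that $a=\E^\P[a_T]\ge0\ge v$.

If $s>0$, define $d\Q/d\P:=z_T^d/s$. Let $Z_t:=z_t/z_t^d$, with $Z_t:=\1_d$ on the $\Q$-null set $\{z_t^d=0\}$. By Bayes' rule, $(\Q,Z)\in\Sc_0$. By \eqref{eq:DT}, $\xi\cdot Z_T$ and $\zeta_i\cdot Z_T$ are $\Q$-integrable, and $\E^\Q[\zeta_i\cdot Z_T]=m_i/s\in[-c_i,c_i]$. By \eqref{eq:DT} and \eqref{eq:conj},
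\[
a=\E^\P[a_T]\ \ge\ sJ+\Ut(s),\qquad\text{where }J:=\E^\Q[\xi\cdot Z_T]+\tfrac1\gamma\Ec(\Q,\P).
\]
Hence the entropy is finite, $(\Q,Z)\in\Sc_e^*$, and $a\ge U(J)\ge v$.
\end{proof}

\subsection{The primal problem}

\paragraph{The weak duality.}
This part is standard. It rests on the usual argument for generalized martingales; compare \cite{JS}.

\begin{Lemma}\label{lem:weak}
We have $V(\xi,\gamma)\le v$.
\end{Lemma}

\begin{proof}
Let $(\ell,\eta)\in\Ac_e$, $(\Q,Z)\in\Sc_e^*$ and $\P\in\Pc$. Put $X:=X^{\ell,\eta}$ and $J:=\E^\Q[\xi\cdot Z_T]+\frac1\gamma\Ec(\Q,\P)$. It suffices to show that $\E^\P[U(X)]\le U(J)$, where $U(+\infty):=0$. We may therefore assume that $U(X)$ is $\P$-integrable and $J<\infty$. Then $\xi\cdot Z_T$ is $\Q$-integrable and $\rho:=d\Q/d\P$ exists. For $s>0$ we have $U(X)\le s\rho X+\Ut(s\rho)$. By \eqref{eq:conj}, it follows that $X^-$ is $\Q$-integrable and
\begin{equation}\label{eq:young}
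\E^\P[U(X)]\le s\big(\E^\Q[X]+\tfrac1\gamma\Ec(\Q,\P)\big)+\Ut(s).
\end{equation}
Let $H_t:=\eta_0+\dots+\eta_t$ and $M_t:=H_t\cdot Z_t$. Then $X=\xi\cdot Z_T+\zeta(\ell)\cdot Z_T+M_T$, so $M_T^-$ is $\Q$-integrable. Suppose that $M_{t+1}^-$ is $\Q$-integrable. We have $M_{t+1}\le H_t\cdot Z_{t+1}$ $\Q$-a.s. Taking conditional expectations on each set $\{|H_t|\le n\}$ gives $\E^\Q[M_{t+1}\mid\Fc_t]\le M_t$. Thus $M_t^-$ is $\Q$-integrable and $\E^\Q[M_{t+1}]\le\E^\Q[M_t]$. By backward induction, $\E^\Q[M_T]\le M_0\le0$. Since also $\E^\Q[\zeta(\ell)\cdot Z_T]\le0$, we get $\E^\Q[X]\le\E^\Q[\xi\cdot Z_T]$. Insert this in \eqref{eq:young} and take the infimum over $s>0$.
\end{proof}

\paragraph{The one-period step.}
For $\theta\in\R^N$, define the $[-\infty,0]$-valued functions
\[
u_t(\om,\theta):=\inf_{w\in D_t(\om)}\theta\cdot w,\qquad\ub_t(\om,\theta):=\inf_{w\in B_t(\om)}\theta\cdot w .
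\]
They will serve as value functions before and after trading at time $t$. We often omit $\om$, and we identify $x\in\R^d$ with $(x,0,0,0)\in\R^N$. At time $T$, with $g:=x+\sum_i\ell_i\zeta_i$, we read off from \eqref{eq:DT}, \eqref{eq:conj} and \eqref{eq:bipolar} that
\begin{align}
u_T\big((x,\ell,1,0)\big)&=\inf_{s\ge0}\big\{sL(\xi+g)+\Ut(s)\big\}=U\big(L(\xi+g)\big),\label{eq:uT1}\\
u_T\big((x,\ell,0,0)\big)&=0\ \text{ if }g\in K_T,\quad\text{and }-\infty\text{ otherwise.}\label{eq:uT0}
\end{align}

Each of the maps $B_t$ and $D_t$ has a sequence of \emph{dense selectors} (a Castaing representation). By this we mean $\Fc_t$-measurable selectors $w^1=0,w^2,w^3,\dots$, each of them bounded, whose values at every $\om$ are dense in the set. To construct them, take each open ball $O\subseteq\R^N$ with rational centre and radius, apply (F3) to the part of the graph in $\Om_t\times O$, and use the value $0$ where the set misses $O$. In particular, $u_t(\theta)$ and $\ub_t(\theta)$ are countable infima, and so they are $\Fc_t$-measurable whenever $\theta$ is.

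\begin{Lemma}\label{lem:average}
For $t<T$, $\om\in\Om_t$, $\theta\in\R^N$ and $p\in\Pc_t(\om)$, we have $\ub_t(\om,\theta)\le\E^p[u_{t+1}((\om,\cdot),\theta)]$.
\end{Lemma}

\begin{proof}
Let $(w^k)$ be dense selectors of $D_{t+1}$. Let $Y_n(\om')$ be the first of $w^1(\om,\om'),\dots,w^n(\om,\om')$ that minimizes $\theta\cdot w$. Then $\E^p[Y_n]\in B_t(\om)$, so $\ub_t(\om,\theta)\le\E^p[\theta\cdot Y_n]$. As $0\ge\theta\cdot Y_n\downarrow u_{t+1}((\om,\cdot),\theta)$, monotone convergence gives the claim.
\end{proof}

The next lemma is the only place where $\NA$ enters.

\begin{Lemma}\label{lem:na}
Let $t\le T$. For all $\om$ outside a polar set, every $y\in\inte K_t^*(\om)$ is a positive multiple of the $z$-component of a point of $D_t(\om)$.
\end{Lemma}

\begin{proof}
This is clear for $t=T$. Assume it for $t+1$. For rational $x\in\R^d$, let $E_x:=\{\ub_t(x)=0\}\in\Fc_t$. Since $u_{t+1}\le0$, Lemma \ref{lem:average} and Fubini's theorem give $u_{t+1}(x)=0$ q.s.\ on $E_x$. By the induction hypothesis and \eqref{eq:bipolar}, $x1_{E_x}\in K_{t+1}$ q.s. By $\NA$, $x\in K_t$ q.s.\ on $E_x$. Fix $\om$ outside the union of these countably many exceptional sets.

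The set $\Pi:=\{sz:s\ge0,\ (z,m,a,b)\in B_t(\om)\}$ is a convex cone in $\R^d_+$. Suppose that some $y\in\inte K_t^*(\om)$ is not in $\Pi$. By separation, there is $x\neq0$ with $x\cdot y\le0\le x\cdot z$ for all $z\in\Pi$. Every rational $x'\in x+\R^d_+$ then satisfies $\ub_t(\om,x')=0$, and so belongs to $K_t(\om)$. As $K_t(\om)$ is closed, it contains $x$. This forces $x\cdot y>0$, a contradiction.

Thus every $y\in\inte K_t^*(\om)$ equals $sz$ for some $s>0$ and $(z,m,a,b)\in B_t(\om)$. This point lies in $D_t(\om)$ because $z=y/s\in C_t(\om)$.
\end{proof}

The trade at time $t$ is a Lagrange multiplier for the constraint $z\in C_t$.

\begin{Lemma}\label{lem:trade}
Let $t<T$ and let $\theta:\Om_t\to\R^N$ be $\Fc_t$-measurable. There is an $\Fc_t$-measurable $\eta_t$ such that $\eta_t\in-K_t$ and $u_t(\theta)\le\ub_t(\theta+\eta_t)$ q.s.
\end{Lemma}

\begin{proof}
\emph{Step 1.} Fix $\om$ outside the polar set of Lemma \ref{lem:na}. We look for $h\in-K_t$ with $u_t(\theta)\le\ub_t(\theta+h)$. If $u_t(\theta)=-\infty$, take $h=0$. Otherwise, the nonempty convex sets
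\[
\{(z,\theta\cdot w):w=(z,m,a,b)\in B_t\}\qquad\text{and}\qquad\inte K_t^*\times(-\infty,u_t(\theta))
\]
are disjoint by the definition of $u_t$, and the second is open. Hence there is $(h,\lambda)\in\R^d\times\R$ with
\[
h\cdot z+\lambda\,\theta\cdot w>h\cdot y+\lambda r\qquad\text{for all }w\in B_t,\ y\in\inte K_t^*,\ r<u_t(\theta).
\]
By Lemma \ref{lem:na}, we may take $w\in D_t$ with $z\in\inte K_t^*$, and $y=z$. Since $\theta\cdot w>r$, this shows that $\lambda>0$, and we rescale to $\lambda=1$. The form $y\mapsto h\cdot y$ is bounded above on the cone $\inte K_t^*$, so $h\in-K_t$ by \eqref{eq:bipolar}. Letting $y\to0$ and $r\uparrow u_t(\theta)$ gives $(\theta+h)\cdot w\ge u_t(\theta)$ for all $w\in B_t$, as required.

\emph{Step 2.} Let $(w^k)$ be dense selectors of $B_t$, with $z$-components $z^k$, and put $r^k:=u_t(\theta)-\theta\cdot w^k$. The inequality $u_t(\theta)\le\ub_t(\theta+h)$ says that $h\cdot z^k\ge r^k$ for all $k$. The set
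\[
\big\{\big(\om,(y_k,r_k)_k,h\big):\ h\in-K_t(\om),\ h\cdot y_k\ge r_k\text{ for all }k\big\}
\]
is Borel in $\Om_t\times(\R^d\times[-\infty,\infty))^\N\times\R^d$. Let $\phi$ select $h$ as in (F3), and put $\eta_t(\om):=\phi\big(\om,(z^k(\om),r^k(\om))_k\big)$. This map is $\Fc_t$-measurable by (F1), and it has the stated properties by Step 1.
\end{proof}

\paragraph{The multi-period case.}
It remains to iterate.

\begin{Proposition}\label{prop:hedge}
For every $\theta_0\in\R^N$ there are $\Fc_t$-measurable $\eta_t$, $t<T$, such that $\eta_t\in-K_t$ q.s.\ and
\[
u_0(\theta_0)\le\E^\P\Big[u_T\Big(\theta_0+\sum_{t<T}\eta_t\Big)\Big]\qquad\text{for all }\P\in\Pc .
\]
\end{Proposition}

\begin{proof}
Given $\theta_t$, take $\eta_t$ from Lemma \ref{lem:trade} and put $\theta_{t+1}:=\theta_t+\eta_t$, which is $\Fc_t$-measurable. Lemmas \ref{lem:trade} and \ref{lem:average}, with Tonelli's theorem for these nonpositive functions, give
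\[
\E^\P[u_t(\theta_t)]\le\E^\P[\ub_t(\theta_{t+1})]\le\E^\P[u_{t+1}(\theta_{t+1})]\qquad\text{for all }\P\in\Pc.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

If $v=-\infty$, then $V(\xi,\gamma)=-\infty$ by Lemma \ref{lem:weak}. Every element of $\Ac_e$ is then optimal, and $\Ac_e\ne\emptyset$ by \eqref{eq:liquidate}. So assume that $v$ is finite, and consider the convex set
\[
\Gamma:=\big\{(m-q,r)\in\R^e\times\R:\ (z,m,a,b)\in D_0,\ \ |q_i|\le c_iz^d\text{ for }i\le e,\ \ r\ge a\big\}.
\]
By Lemma \ref{lem:dual}, $(0,r)\in\Gamma$ implies $r\ge v$. Thus $(0,v)$ is not an interior point of $\Gamma$, and there is $(\ell,\lambda)\neq0$ with $\ell\cdot n+\lambda r\ge\lambda v$ for all $(n,r)\in\Gamma$. Letting $r\to\infty$ shows that $\lambda\ge0$, so we may assume that $\lambda\in\{0,1\}$. Taking $q_i=c_iz^d\operatorname{sign}(\ell_i)$ and $r=a$, we obtain
\[
u_0(\theta_0)\ge\lambda v\qquad\text{for}\quad\theta_0:=\Big(-\sum_{i=1}^ec_i|\ell_i|\,\1_d,\ \ell,\ \lambda,\ 0\Big).
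\]
Let $\eta_0,\dots,\eta_{T-1}$ be given by Proposition \ref{prop:hedge} for this $\theta_0$.

Suppose that $\lambda=0$. Then $e\ge1$ and $\ell\ne0$. Proposition \ref{prop:hedge} and \eqref{eq:uT0} give $\zeta(\ell)+\sum_{t<T}\eta_t\in K_T$ q.s. With $\eta_T:=0$, this contradicts \eqref{eq:naoptions}.

Hence $\lambda=1$. Define $\eta_T$ by \eqref{eq:liquidate}, so that $(\ell,\eta)\in\Ac_e$. Proposition \ref{prop:hedge} and \eqref{eq:uT1} give
\[
\inf_{\P\in\Pc}\E^\P\big[U(X^{\ell,\eta})\big]\ \ge\ u_0(\theta_0)\ \ge\ v .
\]
Together with Lemma \ref{lem:weak}, this proves \eqref{eq:duality} and the optimality of $(\ell,\eta)$. \qed

\end{document}
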